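# Quantum lower bound for single-pass structure learning of Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Yang, and Rebentrost gave a quantum algorithm that learns the graph of a bounded-degree $r$-wise Markov random field (MRF) on $n$ variables in time $\widetilde O(n^{(r+1)/2})$, and the neighbors of one vertex in time $\widetilde O(n^{(r-1)/2})$. It keeps all its samples available for repeated queries. We ask how much of this speedup survives if the samples are visited one at a time and only $S$ qubits are kept between them.

For every fixed $r\ge2$ and every sufficiently small constant coupling, depending on $r$, we prove that such a learner needs $n^{2r/3}/(S+\log n)^{O_r(1)}$ samples for the graph and $n^{2(r-1)/3}/(S+\log n)^{O_r(1)}$ samples for one neighborhood. The bounds are unconditional and hold for MRFs with a single hyperedge. For $S=n^{o(1)}$, the second bound exceeds the run time above for every $r$, and the first does so for $r\ge4$. For a single hyperedge of known coupling, a learner with $O(\log^2n)$ qubits attains both sample exponents.

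## I. Introduction

Many quantum algorithms for machine learning obtain a quadratic speedup by searching over features in superposition. Such a search queries the same data many times, so the data are assumed to be stored in a quantum random access memory (QRAM). It is natural to ask whether the storage is necessary, or whether each sample could be discarded after use.

Structure learning of Markov random fields is a good setting for this question. In an $r$-wise MRF, the log-probability is a polynomial of degree $r$, and the task is to find the pairs of variables that share a monomial. For fixed width and minimum coupling, the Sparsitron of Klivans and Meka [1] does this with $O(\log n)$ samples in time $\widetilde O(n^r)$. It visits each sample once, but it stores a weight for every monomial.

Building on the quantum Sparsitron [2], Zhao, Yang, and Rebentrost [3] reduced the time to $\widetilde O(n^{(r-1)/2})$ per vertex for graphs of bounded degree. Their algorithm stores no weight vector. It recomputes weights in superposition from all earlier samples, which must therefore remain accessible. Apart from these samples, it needs only polylogarithmic memory per vertex.

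Learning with little memory has a large classical literature [4–6]. Liu, Raz, and Zhan [7] proved lower bounds that allow some quantum memory, and Ref. [8] shows that parity learning on $n$ bits needs $\Omega(n^2)$ qubits or $2^{\Omega(n)}$ samples. These quantum bounds fix the sample exponent only up to a constant factor. Buchholz, Kübler, and Schölkopf [9] showed that finding a biased coin admits no speedup if each random oracle can be called only once. That result does not apply when a sample can be queried repeatedly before it is discarded.

For a noisy parity hidden among $N$ candidates of fixed degree, a hybrid argument with the matrix hypercontractive inequality [10] gives a lower bound of $N^{1/2}/\mathrm{poly}(S)$ samples. We know of no published bound with a larger exponent. This leaves open whether the Grover speedup of Ref. [3] can be had without storing samples.

In this paper we show that it cannot.

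**Theorem 1 (Single-pass lower bound (informal)).** *Fix $r\ge2$ and a sufficiently small constant coupling $\eta$, depending on $r$. A quantum learner that visits each sample once and keeps $S$ qubits needs $n^{2r/3}/(S+\log n)^{O_r(1)}$ samples to learn the graph of an $r$-wise MRF with one hyperedge. It needs $n^{2(r-1)/3}/(S+\log n)^{O_r(1)}$ samples to learn the neighbors of a given vertex.*

The precise version is Theorem 5. On these instances the exponents are optimal.

**Theorem 2 (Matching learner (informal)).** *For fixed $r$ and one hyperedge of known constant coupling, a single-pass learner with $O(\log^2n)$ qubits finds the graph from $O(n^{2r/3})$ samples, and the neighbors of a given vertex from $O(n^{2(r-1)/3})$ samples.*

The precise version is Theorem 6. It bounds samples and memory, not gates.

The main obstacle to Theorem 1 is that monomials are dependent, and a quantum memory can exploit this. Consider the hidden-matching state $n^{-1/2}\sum_i z_i|i\rangle$ [11]. Correlating any one pair of variables moves its average by a squared Bures distance of order $1/n$. There are $N\approx n^2$ pairs, so $\log n$ qubits respond at level $N^{-1/2}$ to every candidate at once. Arguments that share the information in the memory among the candidates would need level $1/N$.

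We show that this excess cannot be accumulated.

**Theorem 3 (Decomposition of the response (informal)).** *For monomials of fixed degree, the first-order response of an $S$-qubit memory to a bias lasting $W\le N$ steps is a sum of two parts. One is a likelihood ratio bounded by a constant that depends only on the degree. The other has squared size $(S+\log n)^{O(1)}W/N$ for an average candidate.*

The precise version is Theorem 4. The constant in the first part does not grow with $S$. This allows us to feed that part back into the dynamics, and so to control all orders in the coupling.

Section II defines the model. Section III proves concentration bounds for the response, and Section IV decomposes it. Section V proves the lower bound, Section VI gives the matching learner, and Section VII concludes.

## II. Notations and preliminaries

We write $[k]=\{1,\dots,k\}$ and $A+l=A\cup\{l\}$. The operator, trace, and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$. A contraction is a matrix of operator norm at most 1. Implied constants may depend on the order $r$ or $k$. The standard facts that we use are stated in Appendix A.

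A *single-hyperedge MRF with coupling $\eta>0$* is a distribution on $\{-1,1\}^n$ proportional to $\exp(\eta z_I)$, where $z_I=\prod_{i\in I}z_i$ and $|I|=r$. Its graph is a clique on $I$ together with isolated vertices. It is $\eta$-identifiable, with width $\eta$ and degree $r-1$, so it belongs to the class treated in Ref. [3]. Its density with respect to the uniform distribution is $1+\theta z_I$, where $\theta=\tanh\eta$.

**Definition 1 (Single-pass learner).** A single-pass learner with $S\geq1$ qubits and $T$ samples consists of an initial state $\rho_0$ on $S$ qubits, channels $\Phi_{t,z}$ on $S$ qubits, and a final measurement. If sample $t$ equals $z$, it applies $\Phi_{t,z}$.

The channels are arbitrary. In particular, the learner may make any number of superposition queries to the current sample, with unlimited temporary workspace. Everything kept between samples counts towards $S$, including classical bits and stored samples.

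**Definition 2 (Hidden monomial problem).** A sample consists of $k$ groups $z^{(1)},\dots,z^{(k)}\in\{-1,1\}^m$. For $I=(i_1,\dots,i_k)\in[m]^k$, let $z_I=\prod_l z^{(l)}_{i_l}$. There are $N=m^k$ candidates. Given independent samples of density $1+\theta z_I$, the learner must output $I$ with probability at least $2/3$.

Throughout Sections III–V we fix a learner for this problem, with $N\ge20$ and $T\le N$. The symbol $\mathbb E$ denotes expectation over a *uniform* sample $z$. Define
$$\Phi_t=\mathbb E\,\Phi_{t,z},\qquad \Phi_t^I=\mathbb E\,(1+\theta z_I)\Phi_{t,z},\qquad \rho_t=\Phi_t(\rho_{t-1}).$$

Mix the initial state and the output of every channel with the maximally mixed state, with weight $1/(100N)$. The success probability stays above $0.6$. Put
$$\kappa=C(S+\ln N)$$
for a sufficiently large constant $C$. Then $\rho_t\ge e^{-\kappa}$, and $kN+1$ and all matrix dimensions below are at most $e^\kappa$.

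For a matrix $g$ attached to time $t$, write $\hat g=\rho_t^{1/2}g\rho_t^{1/2}$. We think of $g$ as a likelihood ratio. For a matrix-valued function $f(z)$, define
$$\mathcal R_t[f]=\rho_t^{-1/2}\;\mathbb E\,\Phi_{t,z}\big(\rho_{t-1}^{1/2}f(z)\rho_{t-1}^{1/2}\big)\;\rho_t^{-1/2}.$$
This is the adjoint of the Petz recovery map [12]. It is unital and completely positive, and
$$\mathrm{Tr}\,\rho_t\mathcal R_t[f]=\mathbb E\,\mathrm{Tr}\,\rho_{t-1}f(z).\tag{1}$$
On tensor products, $\mathcal R_t$ and $\rho_t$ act on the memory factor only.

A *family* is a collection of $2^S\times2^S$ matrices indexed by $I\in[m]^k$. A *window* is a sequence of at most $W\le N$ consecutive steps, which we renumber from 1.

**Definition 3 (Response).** Given families of contractions $h_0,h_1,\dots$, their response in a window is defined by
$$g_0^I=0,\qquad g_t^I=\mathcal R_t\big[g_{t-1}^I+z_Ih_{t-1}^I\big].$$

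If all $h_t^I=1$, then $\theta\hat g_t^I$ is the first-order change in the memory state caused by the hyperedge $I$. The matrices $g_t^I$ are not random, since $\mathcal R_t$ averages over the sample.

## III. Concentration of the response

### A. A bound for sums of increments

The first lemma adapts the Ahlswede–Winter method [13]. Its additional feature is that large increments do not add up, provided that each one nearly misses the top eigenspace of the current sum.

**Lemma 1.** *Let $Y_t(z)$ be Hermitian matrices on the memory and an auxiliary space that change sign when $z^{(1)}$ is negated. Assume $\|Y_t(z)\|\le e^\kappa$ and $\|\mathbb EY_t^2\|\le1/W$. In a window, define*
$$X_0=0,\qquad X_t=\mathcal R_t[X_{t-1}+Y_t].$$
*Let $y>0$, and let $\Pi_t$ be the spectral projector of $G_t=\ln\rho_{t-1}+X_{t-1}$ onto $(y,\infty)$. Suppose that for each $t$, with probability at least $1-e^{-3\kappa}$,*
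$$\|Y_t\|\le y\quad\text{and}\quad\|\Pi_tY_t\|\le\tfrac12.\tag{2}$$
*Then $\lambda_{\max}(X_t)\le2y+4\kappa$ throughout the window.*

*Proof.* Let $\Psi_t=\mathrm{Tr}\exp(\ln\rho_t+X_t)$. The adjoint of $\mathcal R_t$ is a channel that sends $\rho_t$ to a uniform $z$ together with $\rho_{t-1}$. Facts A1 and A2 therefore give, for every Hermitian $f$,
$$\mathrm{Tr}\exp(\ln\rho_t+\mathcal R_t[f])\le\mathbb E\,\mathrm{Tr}\exp(\ln\rho_{t-1}+f(z)).\tag{3}$$

Let $Y$ equal $Y_t$ when (2) holds, and zero otherwise. By the sign symmetry, $\mathbb EY=0$. By (1), the image under $\mathcal R_t$ of the indicator of failure has norm at most $e^{-2\kappa}$. Hence $\|\mathcal R_t[Y_t-Y]\|\le e^{-\kappa}\le1/W$, and (3) gives
$$\Psi_t\le e^{1/W}\,\mathbb E\,\mathrm{Tr}\,e^{G_t+Y}.$$

Write $\Pi=\Pi_t$ and $Y=\Pi^\perp Y\Pi^\perp+Y'$, where $Y'=\Pi Y+\Pi^\perp Y\Pi$. Then $\mathbb EY'=0$ and $\|Y'\|\le1$. Since $\|Y'\xi\|^2\le\|Y\xi\|^2+\|Y\Pi\xi\|^2$ for every vector $\xi$, we also have $\|\mathbb EY'^2\|\le2/W$. Thus $\mathbb Ee^{Y'}\le1+2/W$. Moreover,
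$$G_t+Y\le(G_t\Pi+2y\Pi^\perp)+Y'.$$
The term in parentheses does not depend on $z$, so Fact A3 yields
$$\Psi_t\le e^{3/W}\big(\Psi_{t-1}+e^{\kappa+2y}\big).$$
As $\Psi_0\le e^\kappa$, we obtain $\Psi_t\le e^3(W+1)e^{\kappa+2y}$. Finally, $\lambda_{\max}(X_t)\le\kappa+\ln\Psi_t$. ∎

We apply the lemma to rectangular matrices through their Hermitian dilations, whose largest eigenvalue is the operator norm. If $\|Y_t\|\le1/2$ with probability at least $1-e^{-3\kappa}$, we may take $y=1/2$ and obtain the bound $5\kappa$.

**Lemma 2.** *Every response satisfies $\sum_I\|\hat g_t^I\|_1\le\kappa^{O(1)}\sqrt{NW}$.*

*Proof.* For a matrix $P$, write $|P\rangle=\sum_{x,x'}P_{xx'}|x,x'\rangle$. For Hermitian $P,P'$,
$$\langle P|M\otimes\Delta|P'\rangle=\mathrm{Tr}[PMP'\Delta^{\mathsf T}].\tag{4}$$
Choose contractions $\Delta_I$ with $\|\hat g_t^I\|_1=\mathrm{Tr}[\hat g_t^I\Delta_I^{\mathsf T}]$. By (4), the sum in the lemma is at most $\|\sum_Ig_t^I\otimes\Delta_I\|$.

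The increments of this matrix are $\sum_Iz_Ih_{s-1}^I\otimes\Delta_I$. Their dilations have norm at most $N$ and second moment at most $N$. Apply Fact A4 to one group of variables at a time, with a union bound over at most $kN$ applications. The norm of an increment is then at most $(4\sqrt{\kappa m})^k$, except with probability $e^{-5\kappa}$. Divide by $2(4\sqrt\kappa)^k\sqrt{NW}$ and apply Lemma 1 with $y=1/2$. ∎

### B. Flattenings

For $A\subseteq[k]$, let $I_A=(i_l)_{l\in A}$. As in the theory of matrix chaos [14], we arrange a collection $(M_I)$ into block matrices
$$[M]_{AB}=\sum_I|I_A\rangle\langle I_B|\otimes M_I,\qquad A,B\subseteq[k].$$
The sets $A$ and $B$ may overlap and need not cover $[k]$. We write $g\otimes\Delta$ for the collection $(g^I\otimes\Delta_I)$.

**Definition 4 (Test norms).** For a family $\Delta$, let $\|\Delta\|_{AB}$ be the least $s$ for which there are matrices $P_I,P'_I$ such that, for all $I,a,b$,
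$$\begin{pmatrix}P_I&\Delta_I\\ \Delta_I^\dagger&P'_I\end{pmatrix}\ge0,\qquad\sum_{I:I_A=a}P_I\le s,\qquad\sum_{I:I_B=b}P'_I\le s.$$
Also define
$$\sigma_{AB}(\Delta)=\|\Delta\|_{[k],B}+\|\Delta\|_{A,[k]},$$
$$\delta_{AB}(\Delta)=\sum_{l\notin A}\|\Delta\|_{A+l,B}+\sum_{l\notin B}\|\Delta\|_{A,B+l}+\sqrt W\,\sigma_{AB}(\Delta).$$

Enlarging $A$ or $B$ cannot increase $\|\Delta\|_{AB}$. For a contraction $h^I$, block positivity gives
$$|\langle\xi|h^I\otimes\Delta_I|\xi'\rangle|^2\le\langle\xi|1\otimes P_I|\xi\rangle\langle\xi'|1\otimes P'_I|\xi'\rangle.$$
The Cauchy–Schwarz inequality then shows that, for every family $h$ of contractions,
$$\|[h\otimes\Delta]_{AB}\|\le\|\Delta\|_{AB}.\tag{5}$$

**Lemma 3.** *For every response, every family $\Delta$, and all $A,B\subseteq[k]$,*
$$\|[g_t\otimes\Delta]_{AB}\|\le2\|\Delta\|_{AB}+8\kappa^3\delta_{AB}(\Delta).$$

*Proof.* Let $M_I=h_{t-1}^I\otimes\Delta_I$ and $L_t=[(z_IM_I)_I]_{AB}$. Let $X_t$ and $Y_t$ be the dilations of $[g_t\otimes\Delta]_{AB}$ and $L_t$. They obey the recursion of Lemma 1.

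By (5), $\|Y_t\|\le\|\Delta\|_{AB}$. Distinct monomials are orthogonal, so
$$\mathbb EL_t^\dagger L_t=[M]_{[k],B}^\dagger[M]_{[k],B},\qquad\mathbb EL_tL_t^\dagger=[M]_{A,[k]}[M]_{A,[k]}^\dagger.$$
Hence $\|\mathbb EY_t^2\|\le\sigma_{AB}(\Delta)^2$. Rescaling and using Lemma 1 with $y=1/2$ gives the preliminary bound
$$\|[g_t\otimes\Delta]_{AB}\|\le10\kappa\big(\|\Delta\|_{AB}+\sqrt W\sigma_{AB}(\Delta)\big).\tag{6}$$

We now remove the factor $\kappa$ from the first term. Scale $\Delta\neq0$ so that $\delta:=\delta_{AB}(\Delta)=\kappa^{-2}$, and put $y=\max\{\|\Delta\|_{AB},2\kappa\}$. Each $\Delta_I$ is then a contraction, so $\|Y_t\|\le N\le e^\kappa$. It remains to check the second condition in (2). There are three cases.

*Case 1: $A=[k]$ or $B=[k]$.* Then $\|Y_t\|\le\sigma_{AB}(\Delta)\le\delta$.

*Case 2: some $l$ lies outside $A\cup B$.* Condition on all groups except $z^{(l)}$, and write $L_t=\sum_iz_i^{(l)}L_{t,i}$. Stacking the $L_{t,i}$ in a column gives an $(A+l,B)$ flattening. Placing them in a row gives an $(A,B+l)$ flattening. Both have norm at most $\delta$ by (5). Fact A4 gives $\|Y_t\|\le4\sqrt\kappa\,\delta\le1/2$ with the required probability.

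*Case 3: there are $l\in A\setminus B$ and $l'\in B\setminus A$.* Split $Y_t=Y^++Y^-$ into the blocks containing $L_t$ and $L_t^\dagger$. Let $\mathsf P_i$ project onto the rows of the $A$ block with $i_l=i$. Then
$$\Pi_tY^+=\sum_iz_i^{(l)}\,\Pi_t\mathsf P_iY^\circ,$$
where $Y^\circ$ does not depend on $z^{(l)}$ and $\|Y^\circ\|\le y$. Condition on the other groups. The parameter $v$ of Fact A4 for this sum satisfies
$$v\le\max_i\max\{\|\mathsf P_iY^\circ\|,\ y\|\mathsf P_i\Pi_t\|\}.$$

Let $\Delta^{(i)}$ be obtained from $\Delta$ by setting all terms with $i_l\ne i$ to zero. Then $\|\Delta^{(i)}\|_{AB}\le\|\Delta\|_{A,B+l}$ and $\sigma_{AB}(\Delta^{(i)})\le\sigma_{AB}(\Delta)$. Applying (5) and (6) to $\Delta^{(i)}$ gives
$$\|\mathsf P_iY^\circ\|\le\delta,\qquad\|\mathsf P_iX_{t-1}\|\le10\kappa\delta.$$
The projector $\mathsf P_i$ commutes with $\ln\rho_{t-1}$, which has norm at most $\kappa$. Also, $G_t>y$ on the range of $\Pi_t$. Therefore
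$$y\|\mathsf P_i\Pi_t\|\le\|\mathsf P_iG_t\Pi_t\|\le\kappa\|\mathsf P_i\Pi_t\|+10\kappa\delta.$$
Since $y\ge2\kappa$, it follows that $v\le20\kappa\delta$. Fact A4 now gives $\|\Pi_tY^+\|\le80\kappa^{3/2}\delta\le1/4$, except with probability $e^{-6\kappa}$. The same argument with $l'$ bounds $\Pi_tY^-$.

In every case, Lemma 1 yields
$$\|X_t\|\le2y+4\kappa\le2\|\Delta\|_{AB}+8\kappa=2\|\Delta\|_{AB}+8\kappa^3\delta.\qquad\blacksquare$$

## IV. Decomposition of the response

### A. Rare families and filters

**Definition 5 (Rare families and filters).** A family $M$ is *left $A$-rare with mass $\mu$* if there are $G_a\ge0$, indexed by $a\in[m]^A$, such that
$$M_IM_I^\dagger\le G_{I_A},\qquad\sum_aG_a\le\mu.$$
A *left $A$-filter with mass $K$* is a collection of contractions $(E_a)_{a\in[m]^A}$ with $\sum_aE_aE_a^\dagger\le K$. The right-hand versions are defined by taking adjoints.

Informally, a left $A$-rare family acts only on a part of the memory that determines $I_A$ up to a short list. Being left $[k]$-rare with mass $\mu$ means simply that $\sum_IM_IM_I^\dagger\le\mu$.

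Let $\mathcal B_{AB}$ be the compact convex set of families $M$ for which there are $G_a,G'_b$ satisfying
$$\begin{pmatrix}G_{I_A}&M_I\\M_I^\dagger&G'_{I_B}\end{pmatrix}\ge0,\qquad\sum_aG_a\le1,\qquad\sum_bG'_b\le1.$$
A member of $s\mathcal B_{AB}$ has $\|M_I\|\le s$. It is left $A$-rare and right $B$-rare, each with mass $s^2$.

**Lemma 4.** *Let $c_1,\dots,c_q>0$. Suppose that, for every family $\Delta$,*
$$\Big\|\sum_IM_I\otimes\Delta_I\Big\|\le\sum_{j=1}^qc_j\|\Delta\|_{A_jB_j}.$$
*Then $M\in\sum_jq\,c_j\mathcal B_{A_jB_j}$.*

*Proof.* Fix a family $\Xi$. Let $s_j$ be the maximum of $\mathrm{Re}\sum_I\mathrm{Tr}\,M'_I\Xi_I^\dagger$ over $M'\in\mathcal B_{A_jB_j}$. This semidefinite program is strictly feasible. Its dual supplies $\Sigma_j,\Sigma'_j\geq0$ with $\mathrm{Tr}\,\Sigma_j+\mathrm{Tr}\,\Sigma'_j=2s_j$, and matrices $P_I,P'_I$ with
$$\begin{pmatrix}P_I&\Xi_I\\\Xi_I^\dagger&P'_I\end{pmatrix}\ge0,\qquad\sum_{I:I_{A_j}=a}P_I\le\Sigma_j,\qquad\sum_{I:I_{B_j}=b}P'_I\le\Sigma'_j.$$

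For $\epsilon>0$, set $\Sigma=\epsilon+\sum_jc_j\Sigma_j$ and $\Sigma'=\epsilon+\sum_jc_j\Sigma'_j$. Let $\Delta_I$ be the entrywise conjugate of $\Sigma^{-1/2}\Xi_I\Sigma'^{-1/2}$. The displayed matrices show that $\|\Delta\|_{A_jB_j}\le1/c_j$ for each $j$. By (4) and the hypothesis,
$$\mathrm{Re}\sum_I\mathrm{Tr}\,M_I\Xi_I^\dagger=\mathrm{Re}\,\langle\Sigma^{1/2}|\sum_IM_I\otimes\Delta_I|\Sigma'^{1/2}\rangle\le q\sqrt{\mathrm{Tr}\,\Sigma\;\mathrm{Tr}\,\Sigma'}.$$
As $\epsilon\to0$, the right side is at most $q\sum_jc_js_j$. Since $\Xi$ was arbitrary, the separating hyperplane theorem gives the claim. ∎

Call a family *$(C,\mu)$-good* if it is a sum of three families: one with all norms at most $C$, one that is left $[k]$-rare with mass $\mu W$, and one that is right $[k]$-rare with mass $\mu W$.

**Lemma 5.** *Let $g=g_t$ be a response. Let $E$ be a left $A$-filter and $F$ a right $B$-filter, both with mass at most $K\geq1$. Then $M_I=E_{I_A}g^IF_{I_B}$ is a sum of*

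1. *a $\big(10(2k+3),(K\kappa)^{O(1)}\big)$-good family;*
2. *a left $(A+l)$-rare family for each $l\notin A$;*
3. *a right $(B+l)$-rare family for each $l\notin B$.*

*The masses in items 2 and 3 are $(K\kappa)^{O(1)}$.*

*Proof.* Fix $\Delta\ne0$, and let $P_I,P'_I$ attain $\|\Delta\|_{\emptyset\emptyset}$. Put $\tau=\kappa^3\delta_{AB}(\Delta)$, and define
$$\Sigma_a=\tau+\sum_{I:I_A=a}P_I,\qquad\Sigma'_b=\tau+\sum_{I:I_B=b}P'_I,\qquad\widetilde\Delta_I=\Sigma_{I_A}^{-1/2}\Delta_I\Sigma_{I_B}'^{-1/2}.$$
Then $\|\widetilde\Delta\|_{AB}\le1$.

If $A'\supseteq A$ and $B'\supseteq B$, the two normalizing matrices are constant within the respective sums of Definition 4. Hence $\|\widetilde\Delta\|_{A'B'}\le\|\Delta\|_{A'B'}/\tau$. It follows that $\delta_{AB}(\widetilde\Delta)\le\kappa^{-3}$, and Lemma 3 gives $\|[g\otimes\widetilde\Delta]_{AB}\|\le10$.

Now factor
$$\sum_IM_I\otimes\Delta_I=\Big(\sum_a\langle a|\otimes E_a\otimes\Sigma_a^{1/2}\Big)\,[g\otimes\widetilde\Delta]_{AB}\,\Big(\sum_b|b\rangle\otimes F_b\otimes\Sigma_b'^{1/2}\Big).$$
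The first factor has squared norm $\|\sum_aE_aE_a^\dagger\otimes\Sigma_a\|\le\|\Delta\|_{\emptyset\emptyset}+K\tau$. The last factor obeys the same bound. Thus
$$\Big\|\sum_IM_I\otimes\Delta_I\Big\|\le10\|\Delta\|_{\emptyset\emptyset}+10K\kappa^3\delta_{AB}(\Delta).$$
The right side is a combination of at most $2k+3$ test norms. Apply Lemma 4. The norm $\|\cdot\|_{\emptyset\emptyset}$ and the two norms in $\sigma_{AB}$ give item 1. The remaining norms give items 2 and 3. ∎

### B. Main result for the decomposition

**Theorem 4 (Decomposition of the response).** *There are constants $C_k\ge1$ and $c_k$, depending only on $k$, with the following property. Every response to Hermitian contractions can be written as*
$$g_t^I=f^I+u^I+(u^I)^\dagger,$$
*where $f^I$ is Hermitian and*
$$\|f^I\|\le C_k,\qquad\sum_I(u^I)^\dagger u^I\le\kappa^{c_k}W.$$

*Proof.* We claim that every filtered family $M=EgF$ in Lemma 5 is $\big(O(1),(K\kappa)^{O(1)}\big)$-good. The first constant is independent of $K$ and $\kappa$. We use downward induction on $|A|+|B|$. For $A=B=[k]$, the claim is Lemma 5.

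In general, start from the decomposition in Lemma 5 and remove the rare terms of items 2 and 3 one at a time. Suppose that $X$ is a left $(A+l)$-rare term, with witnesses $G_a$ and mass $\mu$. Let $E'_a$ be the spectral projector of $G_a$ onto $(1,\infty)$. Since $E'_a\le G_a$, this is a left $(A+l)$-filter with mass $\mu$. Write
$$M=E'M+(1-E')M.$$

The first summand is $(E'E)gF$, and $E'E$ is a left $(A+l)$-filter with mass $\mu$. By induction, this summand is good.

For the second summand, multiply each term of the current decomposition of $M$ by $1-E'$.

- The term $X$ becomes a family of contractions, by the choice of $E'$.
- Bounded terms keep their norm bound, and right-rare terms keep their mass.
- Any other left $A'$-rare term $X'$, including the case $A'=[k]$, stays left $A'$-rare. Indeed, if its witnesses are $G'$, then
$$(1-E')X'_IX_I'^\dagger(1-E')\le2G'_{I_{A'}}+2\sum_aE'_aG'_{I_{A'}}E'_a.$$
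Its mass grows by a factor of at most $2(1+\mu)$.

We have obtained a decomposition of the same family $M$ with one fewer rare term. The norm bound has increased by a constant, and the masses have grown polynomially. Right-rare terms are removed in the same way, using right filters. At most $2k$ removals are needed, which proves the claim.

Take $A=B=\emptyset$ and $E=F=1$. This shows that $g_t$ is $(C_k,\kappa^{c_k})$-good. Since $g_t^I$ is Hermitian, averaging its decomposition with the adjoint gives the stated form. ∎

## V. Lower bound for MRF structure learning

### A. A potential from the final measurement

Let $O_I$ be the measurement operator for the output $I$. Fix $I$, and define
$$\Gamma_T=1-\tfrac12O_I,\qquad\Gamma_{t-1}=(\Phi_t^I)^\dagger(\Gamma_t),\qquad\Lambda_t=\Gamma_t^{-1}.$$
Then $\frac12\le\Gamma_t\le1$ and $1\le\Lambda_t\le2$. The use of an observable together with its inverse comes from Alberti's variational formula for the fidelity [15].

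**Lemma 6.** *Let $\theta\le1/2$, and put*
$$Q_t=(\Phi_t^I)^\dagger(\Lambda_t)-\Lambda_{t-1},\qquad Q_t^0=\Phi_t^\dagger(\Lambda_t)-\Lambda_{t-1}.$$
*Then $(Q_t^0)^2\le4Q_t$.*

*Proof.* Let $V_z$ be a Stinespring isometry of $\Phi_{t,z}$, and let $R_z=\Lambda_tV_z-V_z\Lambda_{t-1}$. Expanding and using the recursion for $\Gamma_t$ gives
$$\mathbb E\,(1+\theta z_I)R_z^\dagger\Gamma_tR_z=(\Phi_t^I)^\dagger(\Lambda_t)-2\Lambda_{t-1}+\Lambda_{t-1}\Gamma_{t-1}\Lambda_{t-1}=Q_t.$$
Hence $Q_t\ge\frac14\mathbb ER_z^\dagger R_z$. On the other hand, $Q_t^0=\mathbb EV_z^\dagger R_z$, so $\|Q_t^0\xi\|^2\le\mathbb E\|R_z\xi\|^2$ for every vector $\xi$. ∎

### B. Main result for the lower bound

**Theorem 5 (Single-pass lower bound).** *Let $k\ge1$ and $0<\theta\le1/(4C_k)$. Every single-pass learner with $S$ qubits for the hidden monomial problem needs*
$$T\ge N^{2/3}/(S+\ln N)^{O(1)}$$
*samples. Consequently, for every $r\ge2$ there is an $\eta_r>0$ such that the following hold for single-hyperedge MRFs of order $r$ with any known coupling $0<\eta\le\eta_r$, for all large $n$.*

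1. *Learning the graph with probability $2/3$ requires $n^{2r/3}/(S+\ln n)^{O(1)}$ samples.*
2. *Learning the neighbors of a given vertex with probability $2/3$ requires $n^{2(r-1)/3}/(S+\ln n)^{O(1)}$ samples.*

*The implied constants depend only on $k$ or $r$.*

*Proof.* We may assume $N\ge20$ and $T\le N$, as in Section II. Divide the steps into windows of length $W=\lceil N^{1/3}\rceil$. The last window may be shorter.

**A reference process.** Within a window, start from $g_0^I=u_0^I=0$ and $H_0^I=1$. Given $H_0,\dots,H_{t-1}$, define
$$g_t^I=\mathcal R_t[g_{t-1}^I+z_IH_{t-1}^I].$$
Assume inductively that these $H_s^I$ are Hermitian and lie between $1/2$ and $3/2$. Then $g_t/2$ is a response to Hermitian contractions. Theorem 4 gives
$$g_t^I=f_t^I+u_t^I+(u_t^I)^\dagger,\qquad\|f_t^I\|\le2C_k,\qquad\sum_I(u_t^I)^\dagger u_t^I\le4\kappa^{c_k}W.$$
Set $H_t^I=1+\theta f_t^I$. By the assumption on $\theta$, this matrix again lies between $1/2$ and $3/2$, so the construction continues.

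Suppress the index $I$. Put $w_t=u_t+u_t^\dagger$ and $\ell_t=1+\theta g_t=H_t+\theta w_t$. The recursion becomes
$$\hat\ell_t=\Phi_t^I(\hat H_{t-1})+\theta\,\Phi_t(\hat w_{t-1}).\tag{7}$$
Thus the bounded part evolves under the true distribution, while the remainder evolves under uniform samples.

**Loss in one step.** By (7),
$$\mathrm{Tr}\,\Lambda_t\hat\ell_t-\mathrm{Tr}\,\Lambda_{t-1}\hat\ell_{t-1}=\mathrm{Tr}\,Q_t\hat H_{t-1}+\theta\,\mathrm{Tr}\,Q_t^0\hat w_{t-1}.$$
Let $x=\|Q_t^0\rho_{t-1}^{1/2}\|_2$ and $x'=\|u_{t-1}\rho_{t-1}^{1/2}\|_2$. Since $\hat H_{t-1}\ge\rho_{t-1}/2$, Lemma 6 shows that the first term is at least $x^2/8$. By Cauchy–Schwarz, the second is at least $-2\theta xx'$. Their sum is at least $-8\theta^2x'^2$. Moreover,
$$\frac1N\sum_Ix'^2=\frac1N\mathrm{Tr}\Big[\rho_{t-1}\sum_I(u_{t-1}^I)^\dagger u_{t-1}^I\Big]\le\frac{4\kappa^{c_k}W}{N}.$$
The average loss in a step is therefore at most $\kappa^{O(1)}W/N$.

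**Loss at the end of a window.** Before starting the next window, replace $\hat\ell_t$ by $\rho_t$. This changes $\mathrm{Tr}\,\Lambda_t\hat\ell_t$ by at most $2\theta\|\hat g_t\|_1$. By Lemma 2, the average change is at most $\kappa^{O(1)}\sqrt{W/N}$.

**Total loss.** Returning to the original time indices and summing gives
$$\frac1N\sum_I\big(\mathrm{Tr}\,\Lambda_0^I\rho_0-\mathrm{Tr}\,\Lambda_T^I\rho_T\big)\le\kappa^{O(1)}\left(\frac{TW}{N}+\Big\lceil\frac TW\Big\rceil\sqrt{\frac WN}\right).\tag{8}$$

Let $s_I\ge0.6$ be the success probability when the answer is $I$. Jensen's inequality gives
$$\mathrm{Tr}\,\Lambda_0^I\rho_0\ge\frac1{\mathrm{Tr}\,\Gamma_0^I\rho_0}=\frac1{1-s_I/2}\ge1.3.$$
Also, $\Lambda_T^I\le1+O_I$ and $\sum_IO_I\le1$. The left side of (8) is thus at least $0.3-1/N\ge1/4$. The right side is at most $\kappa^{O(1)}(T+W)N^{-2/3}$.

If $T\ge W$, the claimed bound follows. If $T<W$, the same inequality gives $N\le\kappa^{O(1)}$, and the claim follows from $T\ge1$ after increasing the exponent.

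**Reduction to MRFs.** For item 1, take $k=r$ and $m=\lfloor n/r\rfloor$, and add independent uniform variables as padding. The graph determines $I$.

For item 2, take $k=r-1$ and $m=\lfloor(n-1)/(r-1)\rfloor$. For each sample, draw a fresh uniform sign $z_v$ for the given vertex $v$, and multiply the first group by it. After padding, the new sample has density $1+\theta z_vz_I$, and the neighbors of $v$ determine $I$.

Neither reduction uses memory between samples. ∎

## VI. A matching single-pass learner

The learner assigns two bosonic modes to every candidate and keeps them in a coherent state. As in coherent-state fingerprinting [16], many modes fit into few qubits when the total photon number is small. The true hyperedge accumulates amplitude throughout the run, while every other candidate is repeatedly emptied.

Let there be $N$ known candidate sets, one of which is the hyperedge $I$. Fix $\theta\in(0,1)$, let $N$ be large, and put
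$$W=\lceil N^{1/3}\rceil,\qquad L=W\lfloor\theta^2W/200\rfloor,\qquad\omega=\frac{\pi}{2\theta W}.$$
The amplitudes of the two modes of candidate $J$ are written as $\beta_J/(\theta L)$, with $\beta_J\in\mathbb R^2$. Let $e=(1,0)$. An *epoch* consists of $W$ steps.

**Algorithm 1 (Single-pass hyperedge search).**

1. Start in the vacuum.
2. For $t=1,\dots,L$:
   - Read a sample $z$. Use beam splitters to rotate each $\beta_J$ by the angle $\omega(z_J-\theta)$.
   - Read a sample $z'$. Displace each $\beta_J$ by $z'_Je$.
   - If $W$ divides $t$, reset the second mode of every candidate to the vacuum.
   - Project onto total photon number at most $K=C'\ln N$, where $C'$ is a large constant. Abort the run if this fails.
3. Measure the photon numbers. Test each candidate that has a photon by estimating its mean on $O(\log N)$ fresh samples, with threshold $\theta/2$.

**Theorem 6 (Matching learner).** *For fixed known $\theta\in(0,1)$, ten runs of Algorithm 1 find $I$ with probability at least $2/3$, for all large $N$. They use $O(N^{2/3})$ samples and $O(\log^2N)$ qubits between samples, with constants depending on $\theta$. Taking all $r$-sets as candidates, or all $r$-sets containing a given vertex, attains the exponents in Theorem 5.*

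*Proof.* First omit the projections. Given the samples, the state is then always a product of coherent states. Each reset projects $\beta_J$ onto $e$. The rotations and displacements use independent samples.

For the true hyperedge, the final amplitude is
$$\beta_I=\Big(\sum_sz'_{s,I}\,a_s\Big)e.$$
Here $a_s$ is a product of at most $L/W$ cosines, one for each full or partial epoch after step $s$. Each angle has mean zero and variance at most $\omega^2W$. For numbers in $[-1,1]$, we have $1-\prod_jb_j\le\sum_j(1-b_j)$. Hence the expectation of $1-a_s$ is at most $L\omega^2/2<0.01$.

By Markov's inequality, $\sum_sa_s\ge0.9L$ with probability at least $0.9$. Conditioned on such rotations, the first coordinate of $\beta_I$ has mean at least $0.9\theta L$ and variance at most $L$. It therefore exceeds $\theta L/2$ with probability $1-o(1)$. The corresponding mode then contains a photon with probability at least $1-e^{-1/4}$. So $I$ is listed with probability at least $0.19-o(1)$.

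For $J\ne I$, the signs $z_J$ are independent and uniform across samples. The angle in a full epoch is $-\pi/2+\omega\sum z_J$. Its cosine has magnitude at most $1/2$, except with probability $e^{-\Omega(W)}$. Thus, with probability $1-o(1)$, every full epoch at least halves every earlier contribution to every incorrect candidate.

On this event, the squared lengths of the surviving contributions to $\beta_J$ sum to at most $3W$ at any time. Condition on the rotations and apply Hoeffding's inequality to each coordinate. A union bound gives $\|\beta_J\|^2=O(W\log N)$ for all $J\ne I$ and all times, with probability $1-o(1)$.

Since $\|\beta_I\|\le L$, the total photon number is always Poisson with mean at most
$$\theta^{-2}+O\!\left(\frac{NW\log N}{\theta^2L^2}\right)=O(\log N).$$
For large $C'$, it exceeds $K$ with probability at most $2^{-K}$. Inserting all the projections therefore changes the final state by $O(L2^{-K/2})=o(1)$ in trace distance.

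Rotations and resets do not increase the photon number. The retained state thus lies in a space of dimension at most $(2N+1)^K$, which needs $O(\log^2N)$ qubits. The final tests use the same order of memory and err with probability $o(1)$. Ten runs give the stated success probability. ∎

## VII. Discussion and conclusion

For a single hyperedge of fixed order $r$ and known, sufficiently small constant coupling, the costs of learning the graph are as follows, up to polylogarithmic factors.

| Memory and data access | Cost |
|---|---|
| Polylogarithmically many bits, one pass | at least $n^r$ samples (Appendix B) |
| Polylogarithmically many qubits, at least $C\log^2n$, one pass | $n^{2r/3}$ samples, necessary and sufficient |
| Samples retained in QRAM [3] | $O(\log n)$ samples and time at most $n^{(r+1)/2}$ |

A learner spends at least one time step on each sample. By Theorem 5, any learner that attains the per-vertex run time of Ref. [3] on its whole class must retain $n^{\Omega_r(1)}$ bits or qubits between samples, counting stored data. The same holds for the total run time when $r\ge4$. Their algorithm is consistent with this, since its stored samples occupy $\Theta(n\log n)$ bits. On single-hyperedge instances, a polynomial quantum advantage in samples remains without stored data, with exponent $2/3$ in place of Grover's $1/2$.

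The results have three limits. First, the lower bound needs $\eta\le\eta_r$, because the likelihood ratio $H_t$ must stay bounded away from zero. We have not settled larger couplings. Second, we have not optimized the power of $S$, so the bound is informative only up to a small power of $n$. Third, the matching learner treats one hyperedge of known coupling, and we have not bounded its gate count. General bounded-degree MRFs could require more than $n^{2r/3}$ samples in this model.

## Appendix A: Matrix inequalities

Let $D(\omega\|\sigma)=\mathrm{Tr}\,\omega(\ln\omega-\ln\sigma)$. The first three facts are standard [12, 17].

**Fact A1 (Gibbs variational principle).** For $\sigma>0$ and Hermitian $X$,
$$\ln\mathrm{Tr}\,e^{\ln\sigma+X}=\max_\omega\{\mathrm{Tr}\,\omega X-D(\omega\|\sigma)\},$$
where the maximum is over density matrices.

**Fact A2 (Data processing).** For a channel $\mathcal N$, a state $\omega$, and $\sigma>0$,
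$$D(\mathcal N\omega\|\mathcal N\sigma)\le D(\omega\|\sigma).$$

**Fact A3 (Trace exponential).** For Hermitian matrices, $X\le Y$ implies $\mathrm{Tr}\,e^X\le\mathrm{Tr}\,e^Y$. Also, $\mathrm{Tr}\,e^{X+Y}\le\mathrm{Tr}\,e^Xe^Y$ (Golden–Thompson).

**Fact A4 (Matrix Rademacher series [17]).** Let $M_i$ be fixed $d_1\times d_2$ matrices, and let $\epsilon_i$ be independent uniform signs. Put
$$v^2=\max\Big\{\Big\|\sum_iM_iM_i^\dagger\Big\|,\ \Big\|\sum_iM_i^\dagger M_i\Big\|\Big\}.$$
Then, for $s\ge0$,
$$\Pr\Big[\Big\|\sum_i\epsilon_iM_i\Big\|>sv\Big]\le(d_1+d_2)e^{-s^2/2}.$$
We use $s=4\sqrt\kappa$, for which this probability is at most $e^{-6\kappa}$.

## Appendix B: The classical single-pass bound

For comparison, we record a standard information argument in the style of Refs. [4, 6].

**Lemma 7.** *For $N\geq20$ and $0<\theta\le1/2$, a classical single-pass learner with $S$ bits needs $\Omega\big(N/(\theta^2(S+1)^k)\big)$ samples for the hidden monomial problem.*

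*Proof.* Let $v_t$ be the memory content. Under uniform samples, put $a_{t,I}=\mathbb E[z_I\mid v_{t-1},v_t]$. The hyperedge $I$ multiplies the corresponding transition probability by $1+\theta a_{t,I}$.

We have $\mathbb Ea_{t,I}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. By the chain rule, the relative entropy of the uniform memory trajectory with respect to the trajectory under $I$ is at most $\theta^2\sum_t\mathbb Ea_{t,I}^2$.

If a transition has conditional probability $\alpha$, the level-$k$ inequality [18] gives
$$\sum_Ia_{t,I}^2=O\big((1+\ln(1/\alpha))^k\big).$$
There are at most $2^S$ transitions from each state, so the expectation of this quantity is $O((S+1)^k)$. The relative entropy, averaged over $I$, is therefore $O(T\theta^2(S+1)^k/N)$. Pinsker's inequality requires it to be $\Omega(1)$. ∎
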